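# On Mixtures of Nearly Homoscedastic Student Densities: Every Closed Manifold Occurs as a Set of Global Modes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Okuno and Kabata proved, without assuming that the modal set is finite, that three homoscedastic Gaussian components produce at most $8$ modes. The bound has since been lowered to $4$, and finiteness is now known for all finite Gaussian mixtures. We show that finiteness does not extend to mixtures whose components are merely close to homoscedastic Gaussians.

Consider finite mixtures of $d$-variate Student densities with $\nu$ degrees of freedom, where $\nu+d$ is an even integer and the number of components is unrestricted. Let $d\ge 7^N-1$. We prove that every nonempty zero set of a trigonometric polynomial in $N$ variables is isomorphic to the set of global modes of such a mixture, with all scale matrices within $O(N/\sqrt{\nu+d})$ of the identity. Hence every nonempty compact real algebraic set, and every closed smooth manifold, occurs in sufficiently high dimension. In contrast, equal or proportional scale matrices always give finitely many critical points.

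## 1 Introduction

In modal clustering, each mode of a mixture density stands for one group. This interpretation presupposes that the modes are isolated, which is not obvious in more than one dimension. The general bounds of Améndola et al. (2020) and Nguyen (2026) for Gaussian mixtures had to assume it.

Okuno and Kabata (2026) removed the assumption for three homoscedastic Gaussian components and obtained a bound of $8$ modes. Within the Gaussian family, both parts of their result have now been taken as far as possible. The sharp bound is $4$ (Okahara and Kobayashi, 2026), and finiteness holds for any number of components and any covariance matrices (Wang, 2026; Améndola and Rodriguez, 2026; Okuno, 2026).

We ask what remains when the words "homoscedastic" and "Gaussian" are both relaxed slightly. The natural test case is the Student mixture, the standard robust substitute for a Gaussian mixture (Peel and McLachlan, 2000). Its components are analytic, elliptical and unimodal, and they become Gaussian as the degrees of freedom $\nu$ grow.

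Suppose that $\nu+d$ is an even integer. The density is then a rational function, so its global modes form a nonempty compact real algebraic set. We prove that, in high dimension and with sufficiently many components, this is the only restriction up to isomorphism, even if all scale matrices must be arbitrarily close to the identity (Theorems 1 and 2). For example, the global modes of a finite, nearly homoscedastic Cauchy mixture can form a sphere, a Klein bottle or a singular surface. For exactly homoscedastic Student mixtures with rational $\nu$, on the other hand, unconditional finiteness survives (Theorem 3).

Section 2 fixes the setting and reviews earlier work. Section 3 states and proves the theorems, and Section 4 lists open problems.

## 2 The Student Mixture Mode Problem

Let $d,k\in\mathbb N$ and $\nu>0$, and put $a=(\nu+d)/2$. We study the densities

$$
\overline\varphi(x)=\sum_{j=1}^k w_j\,\frac{c_{\nu,d}}{\sqrt{\det\Sigma_j}}\Big(1+\frac{(x-\mu_j)^\top\Sigma_j^{-1}(x-\mu_j)}{\nu}\Big)^{-a},\qquad x\in\mathbb R^d. \tag{1}
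$$

The weights are positive and sum to one, the scale matrices $\Sigma_j$ are positive definite, and $c_{\nu,d}$ is the normalizing constant. A *mode* is a local maximizer, and a *global mode* is a global maximizer.

Two real algebraic sets are *isomorphic* if there are mutually inverse maps between them given by rational functions with nonvanishing denominators. We regard the torus $\mathbb T^N=(S^1)^N$ as a subset of $\mathbb R^{2N}$. Its algebraic subsets are the zero sets of real trigonometric polynomials.

### 2.1 Existing results for Gaussian mixtures

Duistermaat's example (Carreira-Perpiñán and Williams, 2003) has three homoscedastic components and four modes. Okuno and Kabata (2026) bounded the number of critical points of any three such components by $15$, by counting zeros of exponential polynomials. Wang (2026) used Ax's transcendence theorem to prove finiteness for all homoscedastic mixtures, and Améndola and Rodriguez (2026) and Okuno (2026) extended the argument to unequal covariances.

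Améndola and Rodriguez (2026, Figure 1) also display a circle of modes, obtained by allowing a negative weight. All weights in our examples are positive.

### 2.2 Existing results for Student mixtures and related kernels

Alexandrovich et al. (2013) treat two Student components. They obtain at most three modes for proportional scale matrices, and at most two when the scale matrices and the degrees of freedom coincide.

For the related Coulomb kernel, Enciso and Peralta-Salas (2026) proved that finitely many charges of one sign in $\mathbb R^3$ have finitely many equilibria. They exclude curves of equilibria by complex analysis on an associated algebraic curve. Our proof of Theorem 3 is of the same kind.

## 3 Realizing Algebraic Sets as Sets of Global Modes

The main result concerns algebraic subsets of a torus.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $N,\nu,d$ be positive integers such that $d\ge7^N-1$ and $\nu+d$ is even. Let $Z\subset\mathbb T^N$ be a nonempty algebraic set. Then there is a finite mixture (1) whose set of global modes is isomorphic to $Z$ and whose scale matrices satisfy*

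$$
\|\Sigma_j-I\|_{\rm op}\le C_0N/\sqrt{\nu+d}\qquad(j=1,\dots,k).
$$

If $d$ is fixed and $\nu\to\infty$, the total variation distance from each component to the unit Gaussian with the same center tends to zero, uniformly in $j$. The examples are therefore as close as desired, component by component, to homoscedastic Gaussian mixtures.

Every compact real algebraic set is isomorphic to an algebraic subset of a torus (Appendix A). By the Nash–Tognoli theorem (Bochnak et al., 1998, Chapter 14), every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set. Theorem 1 thus gives the following.

**Theorem 2.** *Let $\nu$ be a positive integer, let $\varepsilon>0$, and let $Z$ be a nonempty compact real algebraic set. For every sufficiently large $d\equiv\nu\pmod 2$, there is a finite mixture (1) with $\|\Sigma_j-I\|_{\rm op}<\varepsilon$ for all $j$ whose set of global modes is isomorphic to $Z$. In particular, this set can be diffeomorphic to any prescribed closed smooth manifold.*

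The tolerance $\varepsilon$ cannot be removed.

**Theorem 3.** *Let $\nu>0$ be rational, and let $d$ and $k$ be arbitrary. If $\Sigma_1,\dots,\Sigma_k$ are proportional, then $\overline\varphi$ has finitely many critical points.*

Sections 3.1–3.5 prove Theorem 1, and Section 3.6 proves Theorem 3. Under the assumptions of Theorem 1, $a$ is an integer and $a\ge4$. The positive constants $c,C,\gamma$ may depend on all data already fixed and may change from line to line.

**Strategy.** We first construct a continuous mixture whose global modes form a rational curve. A finite mixture has the same values and gradients along this curve precisely when certain complex poles cancel. A separation argument shows that positive weights can achieve this cancellation. Tensor products then give a torus of global modes, and a small change of the weights lowers the density on this torus everywhere except on $Z$.

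### 3.1 A tensorization inequality

We work in homogeneous coordinates. For a quadratic form $M$ on a Euclidean space $V$, write $F_M=M^{-a}$. A *homogeneous mixture* is a function $f=\int F_M\,d\omega(M)$, where $\omega$ is a nonzero finite positive measure with compact support in the positive definite forms.

Let $D$ be a linear form, and let $\mathsf C\subset V$ be invariant under real scalars. We say that $f$ is *dominated by* $(D,\mathsf C)$ if, for some $\gamma>0$,

$$
f(X)^{-1/a}\ge D(X)^2+\gamma\operatorname{dist}(X,\mathsf C)^2\qquad(X\ne0).
$$

We write $f_1\otimes f_2=\iint F_{M_1\otimes M_2}\,d\omega_1d\omega_2$ and $\mathsf C_1\odot\mathsf C_2=\{X_1\otimes X_2:X_i\in\mathsf C_i\}$.

**Lemma 1.** *If $f_i$ is dominated by $(D_i,\mathsf C_i)$ for $i=1,2$, then $f_1\otimes f_2$ is dominated by $(D_1\otimes D_2,\mathsf C_1\odot\mathsf C_2)$.*

The proof adds a remainder term to the tensorization argument familiar from reverse hypercontractivity (Borell, 1982).

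*Proof.* Put $[W]_i=(\int W^{-a}d\omega_i)^{-1/a}$ for $W\ge0$. This functional is monotone and homogeneous, and it is superadditive by the reverse Minkowski inequality.

Fix $X\in V_1\otimes V_2$ and let $u=(D_1\otimes\mathrm{id})X$. Given $M_2$, take an $M_2$-orthonormal basis $u_1,u_2,\dots$ with $u\in\mathbb Ru_1$, and write $X=\sum_lY_l\otimes u_l$. Then $(M_1\otimes M_2)(X)=\sum_lM_1(Y_l)$ and $D_1(Y_1)^2=M_2(u)$. Since also $[M_1(Y)]_1\ge c|Y|^2$,

$$
\begin{aligned}
[(M_1\otimes M_2)(X)]_1&\ge M_2(u)+c\Big(\operatorname{dist}(Y_1,\mathsf C_1)^2+\sum_{l\ge2}|Y_l|^2\Big)\\
&\ge M_2(u)+\gamma\Delta_1^2,
\end{aligned}
$$

where $\Delta_1=\operatorname{dist}(X,\mathsf C_1\odot V_2)$ and $\gamma$ is uniform in $M_2$. Applying $[\,\cdot\,]_2$ gives

$$
(f_1\otimes f_2)(X)^{-1/a}\ge(D_1\otimes D_2)(X)^2+\gamma\Delta_1^2.
$$

By symmetry, the same holds with $\Delta_2=\operatorname{dist}(X,V_1\odot\mathsf C_2)$.

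It remains to show that $\operatorname{dist}(X,\mathsf C_1\odot\mathsf C_2)\le\Delta_1+\Delta_2$. Take $Y\otimes v\in\mathsf C_1\odot V_2$ and $Y'\otimes v'\in V_1\odot\mathsf C_2$, and let $\pi$ be the orthogonal projection onto $\mathbb RY\otimes V_2$. Then $\pi(Y'\otimes v')$ lies in $\mathsf C_1\odot\mathsf C_2$, and its distance from $X$ is at most $|X-Y\otimes v|+|X-Y'\otimes v'|$. ∎

### 3.2 A continuous mixture with a curve of global modes

Let $\mathcal P_n$ be the space of real polynomials in $t$ of degree at most $n$. A *positive* quadratic or sextic has exactly that degree and is positive on $\mathbb R$. By its *roots* we mean those in the upper half-plane. Put $\lambda_z(t)=(t-z)(t-\bar z)$.

From now on $V=\mathcal P_6^*$, with coordinates $X_l=X(t^l)$ for $0\le l\le 6$. Let $e_t$ denote evaluation at $t$. Let $\widehat\Gamma$ be the closure of $\{se_t:s,t\in\mathbb R\}$, the cone over the rational normal curve. Set

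$$
\delta=\sqrt{2/a},\qquad\delta'=4\delta/3<1,\qquad K=\Big(\frac{1+\delta'}{1-\delta'}\Big)^6.
$$

We shall choose an open disc $\Omega$ with closure in the upper half-plane, a positive sextic $r_0$ with distinct roots in $\Omega$, and a positive definite form $M_*$ on $V$. These determine the following objects.

- $D$ is the linear form $D(X)=X(r_0)$.
- $\mathcal U$ is the open set of positive definite forms whose condition number relative to $M_*$ is less than $K$.
- $\mathcal B$ is the set of forms with $M(e_t)=r_0(t)r_M(t)$, where $r_M$ is a positive sextic with roots in $\Omega$.

The set $\mathcal B$ is a connected open subset of the vector space of forms for which $r_0$ divides $M(e_t)$. The map $M\mapsto r_M$ is linear from this space onto $\mathcal P_6$. Its kernel $\mathcal K$ consists of the forms vanishing on $\widehat\Gamma$.

**Lemma 2.** *One can choose $\Omega,r_0,M_*$ so that the following hold.*

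*(i) There is a trilinear map $S$ from $\mathcal P_2^3$ to quadratic forms on $V$ with $S(\lambda_1,\lambda_2,\lambda_3)(e_t)=(r_0\lambda_1\lambda_2\lambda_3)(t)$. It takes values in $\mathcal U$ when the $\lambda_i$ are positive with roots in the closure of $\Omega$.*

*(ii) There is a measure $\omega$ with compact support in $\mathcal B\cap\mathcal U$ whose mixture $f_\omega$ is dominated by $(D,\widehat\Gamma)$ and equals $D^{-2a}$ on $\widehat\Gamma\setminus\{0\}$. The positive multiples of the $r_M$, $M\in\operatorname{supp}\omega$, contain a nonempty open subset of $\mathcal P_6$.*

*Proof.* **Step 1: a planar ring.** Average $(1+|x-\mu|^2)^{-a}$ uniformly over the annulus $1/a\le|\mu|^2\le2/a$ in $\mathbb R^2=\mathbb C$. The result is radial and vanishes at infinity. Its Laplacian at the origin is the average of $4a(a|\mu|^2-1)(1+|\mu|^2)^{-a-2}$, which is positive. Hence the maximum is attained on a circle $|x|=R>0$. Rescale the uniform measure so that this maximum is $1$.

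For $z$ in the upper half-plane, use the coordinates $Y_0=Y(\lambda_z)$ and $Y'=R\,Y((t-z)^2)\in\mathbb C$ on $\mathcal P_2^*$. At $Y=e_t$ we have $|Y'/Y_0|=R$. Therefore the mixture $f_z$ of the forms

$$
M_z^\mu=Y_0^2+|Y'-\mu Y_0|^2
$$

is dominated by $(Y_0,\mathcal P_2^*)$ and equals $Y_0^{-2a}$ at every $e_t$.

**Step 2: the disc.** Write $\lambda\in\mathcal P_2$ as $\lambda=\sigma\lambda_z-2R\operatorname{Re}(\bar\xi(t-z)^2)$, with $\sigma\in\mathbb R$ and $\xi\in\mathbb C$. Define

$$
S_z(\lambda)=\frac{\sigma}{1+R^2}\big(Y_0^2+|Y'|^2\big)-2Y_0\operatorname{Re}(\bar\xi Y').
$$

This is linear in $\lambda$, and $S_z(\lambda)(e_t)=\lambda_z(t)\lambda(t)$. For positive $\lambda$, its eigenvalues are proportional to $1$ and $1\pm|\eta|$, where $\eta=(1+R^2)\xi/\sigma$.

If $\lambda$ has root $\zeta$ and $v=(\zeta-z)/(\zeta-\bar z)$, then $\lambda$ is a positive multiple of

$$
\lambda_z^v=(1+|v|^2)\lambda_z-\bar v(t-z)^2-v(t-\bar z)^2. \tag{2}
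$$

Thus $\eta=(1+R^2)v/(R(1+|v|^2))$. Since $(1+R^2)/(2R)\ge1>\delta$, the condition $|\eta|<\delta$ describes a disc of roots with closure in the upper half-plane. Let $\Omega$ be this disc for $z=\mathrm i$.

We have $M_z^\mu(e_t)=\lambda_z(t)\lambda(t)$ for the positive quadratic $\lambda$ with $\sigma=1+R^2+|\mu|^2$ and $\xi=\mu$. For it, $|\eta|<|\mu|\le\delta$, and the values of $\eta$ cover an annulus.

By continuity, we can choose distinct $z_1,z_2,z_3\in\Omega$ so close to $\mathrm i$ that two conditions hold for each $z=z_i$. First, the roots of these quadratics lie in a compact subset of $\Omega$. Second, $|\eta|<\delta'$ for every root in the closure of $\Omega$. Put $r_0=\lambda_{z_1}\lambda_{z_2}\lambda_{z_3}$.

**Step 3: three factors.** Embed $V$ in $(\mathcal P_2^*)^{\otimes3}$ by the dual of multiplication. Let $M_*$, $S$ and $f_\omega$ be the restrictions to $V$ of the tensor products, over $z=z_1,z_2,z_3$, of $Y_0^2+|Y'|^2$, $S_z$ and $f_z$, respectively.

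Each factor $M_z^\mu$ or $S_z(\lambda)$ under consideration has condition number less than $K^{1/3}$. This gives (i), and all of (ii) except domination.

By Lemma 1, $f_\omega^{-1/a}-D^2$ is at least $\gamma$ times the squared distance to the pure tensors. On the unit sphere of $V$, that distance is at least $c$ times the modulus of each $2\times2$ minor of the Hankel matrix $(X_{i+l})_{0\le i\le2,\,0\le l\le4}$.

These minors cut out $\widehat\Gamma$ transversally. Where $X_0\ne0$, use $X_0X_l-X_1X_{l-1}$ for $2\le l\le5$, together with $X_0X_6-X_2X_4$. The case $X_6\ne0$ is symmetric. If $X_0=X_6=0$, the minors $X_{l-1}X_{l+1}-X_l^2$ vanish simultaneously only at $0$. By compactness, the largest minor has modulus at least $c\operatorname{dist}(X,\widehat\Gamma)$ on the sphere. This proves domination. ∎

### 3.3 Recasting tangency as cancellation of poles

Put $b=a+1$, $b_1=a$ and $b_2=\dots=b_6=b$. For a function $F$ that is homogeneous of degree $-2a$ and smooth near $\widehat\Gamma\setminus\{0\}$, define

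$$
J(F)=\big(r_0^aF(e_t),\ r_0^b\partial_2F(e_t),\ \dots,\ r_0^b\partial_6F(e_t)\big),\qquad\partial_l=\partial/\partial X_l.
$$

The vectors $e_t$, $de_t/dt$ and the last five coordinate vectors form a basis of $V$. Hence $J(F)=J(G)$ if and only if $F$ and $G$ agree to first order along $\widehat\Gamma$. If $M(e_t)=r_0(t)r(t)$, then

$$
J(F_M)=\big(r^{-a},\ -ar^{-b}\partial_2M(e_t),\ \dots,\ -ar^{-b}\partial_6M(e_t)\big). \tag{3}
$$

Let $\mathcal R$ be the space of $6$-tuples of real rational functions that vanish at infinity and have poles only in $\Omega$ and its mirror image, of order at most $b_l$ in coordinate $l$. An element of $\mathcal R$ is determined by its principal parts in $\Omega$.

Let $\mathcal M$ be the dense open subset of $\mathcal B\cap\mathcal U$ on which $r_M$ has distinct roots. Let $\mathcal L\subset\mathcal R$ be the span of the $J(F_M)$, $M\in\mathcal M$.

Finitely many vectors *positively span* a space if their nonnegative combinations fill it. This property persists under small perturbations of the vectors, and unit vectors then have representations with uniformly bounded coefficients.

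**Lemma 3.** *Suppose that either $m=1$ and $z$ lies in the closure of $\Omega$, or $m=2$ and $z\in\Omega$. Consider the forms $M=S(\lambda_1,\lambda_2,\lambda_3)+Q\in\mathcal U$ with $Q\in\mathcal K$, where the first $m$ factors equal $\lambda_z$ and the others are positive with distinct roots in $\Omega\setminus\{z\}$. There are finitely many such forms for which the principal parts of $J(F_M)$ at $z$ positively span the space of all principal parts of orders at most $(mb_1,\dots,mb_6)$.*

*Proof.* Use the local coordinate $\tau=(t-z)/(t-\bar z)$. Then (2) reads $\lambda_z^v=(t-\bar z)^2(\tau-v)(1-\bar v\tau)$.

For the remaining factors take $\lambda_z^v$ with $v=\rho e^{\mathrm i\phi}$ and, if $m=1$, also with $v=2\rho e^{\mathrm i\phi}$. For small $\rho$, their roots lie in $\Omega$ for all $\phi$ in an interval $I$. We may take $I=\mathbb R$ if $z\in\Omega$, and $I$ of length $0.9\pi$ if $z\in\partial\Omega$. For all small $Q$, the resulting forms lie in $\mathcal U$. Let $p(\phi,Q)$ be the principal part of $J(F_M)$ at $z$.

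With $r=\lambda_1\lambda_2\lambda_3$ and $n\ge1$, the binomial series gives

$$
r^{-n}=(t-\bar z)^{-6n}\,\tau^{-mn}\sum_{j\ge0}c_{n,j}\,e^{-\mathrm i((3-m)n+j)\phi}\,\tau^j. \tag{4}
$$

Every $c_{n,j}$ is nonzero, because all terms contributing to it have the same sign.

The coefficients of $M$ are trigonometric polynomials in $\phi$ of degree at most $3-m$. By (3), $p(\phi,Q)$ therefore involves only the exponentials $e^{-\mathrm i\kappa\phi}$ with

$$
(3-m)a\le\kappa\le3a+5-m.
$$

Averaging the values at $\phi$ and $\phi+\pi/\kappa$ removes the frequency $\kappa$. Doing this successively for all $\kappa$ in this range gives zero. For $m=1$, the total shift is

$$
\pi\sum_{\kappa=2a}^{3a+4}\frac1\kappa<\pi\log\frac{3a+4}{2a-1}\le\pi\log\frac{16}7<0.85\pi.
$$

Hence, in all cases, there is an interval $I'$ such that for $\phi\in I'$ the vector $-p(\phi,Q)$ is a nonnegative combination of the $p(\phi',Q)$, $\phi'\in I$. The convex cone generated by all $p(\phi,Q)$ thus contains the real span of those with $\phi\in I'$.

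We show that this span is the whole space. Sines and cosines of distinct positive frequencies are linearly independent on $I'$. By (4), the principal parts of $r^{-n}$ therefore span, over $\mathbb R$, all principal parts of order at most $mn$.

Now vary $Q$ in the direction $X_0X_l-X_1X_{l-1}$, where $2\le l\le6$. This changes coordinate $l$ of (3) by a nonzero multiple of $r^{-b}$, and it leaves the first coordinate and the coordinates after $l$ unchanged. By induction on $l$, the span contains all principal parts supported in coordinates $2,\dots,6$. The first coordinate then follows from (4) with $n=a$.

Finally, a cone that fills a finite-dimensional space is generated by finitely many of its generators. ∎

A linear functional on $\mathcal R$ may treat different poles in unrelated ways. The next lemma shows that a one-sided bound forces holomorphic dependence on the pole.

**Lemma 4.** *Let $\Lambda$ be a linear functional on $\mathcal R$. Suppose that $\Lambda(J(F_M))$ is bounded below whenever $M\in\mathcal M$ stays in a compact subset of $\mathcal U$. Then there are holomorphic functions $g_1,\dots,g_6$ on $\Omega$ such that*

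$$
\Lambda(\psi)=\operatorname{Re}\frac1{2\pi\mathrm i}\oint\sum_{l=1}^6g_l\psi_l\,dt\qquad(\psi\in\mathcal R), \tag{5}
$$

*where the contour is any circle in $\Omega$ surrounding the poles of $\psi$ in $\Omega$.*

*Proof.* Residues give a perfect pairing between principal parts of order at most $b_l$ and polynomials of degree less than $b_l$. So there are such polynomials $g_{z,l}$ with

$$
\Lambda(\psi)=\operatorname{Re}\sum_{z\in\Omega}\sum_l\operatorname{Res}_z(g_{z,l}\psi_l).
$$

Fix $z\in\Omega$, and take the forms of Lemma 3 with $m=2$. Replace their second factor by $\lambda_{z'}$, where $z'\ne z$ is close to $z$. The new forms belong to $\mathcal M$ and stay in a compact subset of $\mathcal U$.

In coordinate $l$, the sum of their principal parts at $z$ and $z'$ is

$$
A_l(t)\big/\big((t-z)(t-z')\big)^{b_l},\qquad\deg A_l<2b_l. \tag{6}
$$

The numerators $A=(A_1,\dots,A_6)$ are Hermite interpolants, so they are continuous in $z'$, also at $z'=z$. At $z'=z$ they positively span the space of all numerators.

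The third root is fixed, and its contribution to $\Lambda$ is bounded. Hence the contribution of (6) is bounded below for each of our forms, uniformly as $z'\to z$. By positive spanning, it is at least $-C|A|$ for every numerator $A$. Replacing $A$ by $-A$ and $\pm\mathrm iA$ shows that the complex sum of the residues at $z$ and $z'$ has modulus at most $C|A|$.

Choose $A_l=(t-z')^{b_l-1}$, with all other coordinates zero. The two residues of $g_{z,l}(t)(t-z)^{-b_l}(t-z')^{-1}$ sum to zero, since this function is $O(t^{-2})$. Our bound therefore becomes

$$
|g_{z',l}(z')-g_{z,l}(z')|\le C|z'-z|^{b_l}.
$$

Put $g_l(z)=g_{z,l}(z)$. Since $b_l\ge2$, this function is complex differentiable at every $z\in\Omega$, and hence holomorphic. The same estimate shows that $g_{z,l}$ is its Taylor polynomial at $z$. The residue theorem gives (5). ∎

For such a $\Lambda$ and any $M\in\mathcal B$, let $h(M)$ be the right-hand side of (5) at $\psi=J(F_M)$. By (3), $h$ is real analytic on $\mathcal B$, affine in the directions of $\mathcal K$, and homogeneous of degree $-a$.

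### 3.4 Passing to finitely many components

We apply Lemma 4 twice, first with signed weights and then with positive weights.

**Lemma 5.** *For every $n\ge0$ there are linear forms $\ell_1,\dots,\ell_n$, arbitrarily close to $D$, with the following property. For every homogeneous polynomial $p$ of degree $n$ on $V$, the function $F=D^{-2a}p/(\ell_1\cdots\ell_n)$ satisfies $J(F)\in\mathcal L$. In particular, $J(D^{-2a})\in\mathcal L$.*

*Proof.* Fix a circle in $\Omega$ surrounding the roots of $r_0$. Choose positive sextics $r_1,\dots,r_n$ near $r_0$ such that $|r_j/r_0-1|<1/2$ on the circle and the roots of $r_0r_1\cdots r_n$ are distinct and lie inside it. Put $\ell_j(X)=X(r_j)$. Then $J(F)\in\mathcal R$, because its poles have order at most $a$ at the roots of $r_0$ and at most $2$ at the other roots.

It suffices to show that every functional $\Lambda$ vanishing on $\mathcal L$ vanishes on $J(F)$. Lemma 4 applies to $\Lambda$, and $h=0$ on $\mathcal M$. By analyticity, $h=0$ on $\mathcal B$.

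For any linear form $\ell$, we have $D^2+sD\ell\in\mathcal B$ for small $s$. Expanding in $s$ shows that the expression (5) vanishes on $J(D^{-2a}(\ell/D)^j)$ for every $j$. Powers of linear forms span the homogeneous polynomials, so it vanishes on $J(D^{-2a}P(X/D))$ for every polynomial $P$.

The series $D/\ell_j=\sum_{i\ge0}(1-\ell_j/D)^i$ converges, together with its first derivatives, uniformly at the points $e_t$ with $t$ on the circle. Hence $\Lambda(J(F))=0$. ∎

**Lemma 6.** *Let $\mathcal E\subset\mathcal M$ be finite. There is a finite positive combination $f$ of functions $F_M$, $M\in\mathcal M$, in which every $M\in\mathcal E$ occurs, such that $f$ is dominated by $(D,\widehat\Gamma)$ and equals $D^{-2a}$ on $\widehat\Gamma\setminus\{0\}$.*

*Proof.* Fix $\epsilon>0$. Let $\mathcal F$ be the set of finite positive combinations of the $F_M$, $M\in\mathcal M$, that involve every $M\in\mathcal E$ and whose $C^2$ distance from $f_\omega$ on the unit sphere is less than $\epsilon$. This set is convex, and Riemann sums show that it is nonempty.

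It suffices to find $f\in\mathcal F$ with $J(f)=J(D^{-2a})$. Indeed, Lemma 2(ii) gives $J(f_\omega)=J(D^{-2a})$. Then $f^{-1/a}$ and $f_\omega^{-1/a}$ agree to first order along $\widehat\Gamma$, so they differ by at most $C\epsilon\operatorname{dist}(X,\widehat\Gamma)^2$. Domination follows when $\epsilon$ is small.

Suppose, to the contrary, that $J(D^{-2a})\notin J(\mathcal F)$.

**Step 1: an internal point.** Apply Lemma 3 with $m=1$. After moving the first root, each resulting family works in a neighborhood of its point $z$. Finitely many of these neighborhoods cover the closure of $\Omega$. Let $\Xi\subset\Omega$ be the finite set of the other roots used by these families.

Every $\psi\in\mathcal L$ is then a nonnegative combination of vectors $J(F_M)$, $M\in\mathcal M$, plus an element of $\mathcal L$ whose poles in $\Omega$ lie in $\Xi$. The latter elements form a finite-dimensional space. So there is a finite set $\mathcal E'\subset\mathcal M$ such that every $\psi\in\mathcal L$ has a representation with negative coefficients only on $\mathcal E'$.

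Choose $f_1\in\mathcal F$ involving every $M\in\mathcal E'$. For each $\psi\in\mathcal L$, we have $J(f_1)+s\psi\in J(\mathcal F)$ for all small $s>0$. That is, $J(f_1)$ is an internal point of $J(\mathcal F)$ in $\mathcal L$.

**Step 2: separation.** Two disjoint convex subsets of a real vector space, one of which has an internal point, are separated by a nonzero linear functional (Dunford and Schwartz, 1958, Theorem V.1.12). We obtain $\Lambda\ne0$ on $\mathcal L$ with

$$
\Lambda(J(f))\ge\Lambda(J(D^{-2a}))\qquad(f\in\mathcal F). \tag{7}
$$

Extend $\Lambda$ linearly to $\mathcal R$. If $M\in\mathcal M$ stays in a compact subset of $\mathcal U$, then $f_1+sF_M\in\mathcal F$ for a fixed $s>0$. Thus (7) gives the lower bound required by Lemma 4.

**Step 3: contradiction.** The identity $\int J(F_M)\,d\omega=J(D^{-2a})$ extends analytically from the real line to a circle in $\Omega$ surrounding all roots involved. By (5),

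$$
\int h\,d\omega=\Lambda(J(D^{-2a})).
$$

Let $\omega'$ be a positive measure with compact support in $\mathcal B\cap\mathcal U$ whose mixture is at $C^2$ distance less than $\epsilon$ from $f_\omega$. Approximating it by finite sums in (7) gives $\int h\,d\omega'\ge\int h\,d\omega$.

Adding a small atom to $\omega$ shows that $h\ge0$ on $\mathcal B\cap\mathcal U$. Taking $\omega'=(1-s)\omega$ with small $s>0$ shows that $\int h\,d\omega\le0$. Hence $h=0$ on $\operatorname{supp}\omega$.

For $M\in\operatorname{supp}\omega$, the function $h$ is affine on $M+\mathcal K$ and has a local minimum $0$ at $M$. It therefore vanishes on $M+\mathcal K$. By homogeneity and Lemma 2(ii), $h$ vanishes on a nonempty open subset of $\mathcal B$, and so on all of $\mathcal B$. This contradicts $\Lambda\ne0$ on $\mathcal L$. ∎

### 3.5 Cutting out the prescribed set

The curve $\Gamma=\widehat\Gamma\cap\{D=1\}$ is isomorphic to $S^1$ through $e_t/r_0(t)\mapsto(t-z_1)/(t-\bar z_1)$, a map whose real and imaginary parts are restrictions of linear forms. Put

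$$
\mathsf A=\{X\in V^{\otimes N}:D^{\otimes N}(X)=1\},\qquad\mathsf T=\{X^1\otimes\dots\otimes X^N:X^i\in\Gamma\}\subset\mathsf A.
$$

The affine space $\mathsf A$ has dimension $7^N-1$. Each factor $X^i$ is recovered by contraction with $D$, so $\mathsf T$ is isomorphic to $\mathbb T^N$. We identify $Z$ with its images in $\Gamma^N$ and $\mathsf T$.

**Step 1: a signed combination that detects $Z$.** Write $Z$ as the zero set in $\Gamma^N$ of a polynomial $P(X^1,\dots,X^N)$. Using $D$, we may take $P$ homogeneous of the same degree $n'$ in each argument. Apply Lemma 5 with $n=2Nn'$, choosing the $\ell_j$ positive on $\Gamma$, and set

$$
\Psi(X^1,\dots,X^N)=\frac{P(X^1,\dots,X^N)^{2N}}{\prod_{i=1}^N(D^{2a}\ell_1\cdots\ell_n)(X^i)}.
$$

This is a finite sum of products $F_1(X^1)\cdots F_N(X^N)$ of functions covered by Lemma 5.

Replace each $F_i$ by a signed combination of functions $F_M$ that agrees with it to first order along $\widehat\Gamma$. Let $\mathcal E\subset\mathcal M$ be the finite set of forms used. Then replace each product $\prod_iF_{M_i}(X^i)$ by $F_{M_1\otimes\dots\otimes M_N}$, and call the resulting function on $V^{\otimes N}$ by the name $G$.

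We have $\partial_YF_M(X)=-2aM(X)^{-a-1}M(X,Y)$, where $M(\cdot,\cdot)$ is the bilinear form of $M$. Hence, for $X^i\in\Gamma$ and $Y^i\in V$,

$$
\begin{aligned}
G(X^1\otimes\dots\otimes X^N)&=\Psi(X^1,\dots,X^N),\\
\partial_{Y^1\otimes\dots\otimes Y^N}G(X^1\otimes\dots\otimes X^N)&=(-2a)^{1-N}\,\partial_{Y^1}\cdots\partial_{Y^N}\Psi(X^1,\dots,X^N),
\end{aligned}
$$

where $\partial_{Y^i}$ acts on the $i$th argument.

The last derivative contains the factor $P^N$, and pure tensors span $V^{\otimes N}$. Therefore, on $\mathsf T$, the function $G$ is nonnegative, vanishes exactly on $Z$, and satisfies $|\nabla G|\le C\sqrt G$.

For $X\in\mathsf A$, let $X'$ be a nearest point of $\mathsf T$, and put $\varrho=\min(|X-X'|,1)$. Taylor's theorem and the boundedness of $G$ on $\mathsf A$ give

$$
G(X)\ge G(X')-C\varrho\sqrt{G(X')}-C\varrho^2\ge\tfrac12G(X')-C'\varrho^2. \tag{8}
$$

**Step 2: a positive combination with global modes $Z$.** Take $f$ from Lemma 6 for the set $\mathcal E$. Then $f^{\otimes N}=1$ on $\mathsf T$. For points of $\mathsf A$, the distance to the cone over the compact set $\mathsf T$ is comparable to the distance to $\mathsf T$. Lemma 1 thus gives $f^{\otimes N}\le1-\gamma\varrho^2$ on $\mathsf A$.

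Every term of $G$ occurs in $f^{\otimes N}$ with a positive weight. So, for small $s>0$, all weights of $f^{\otimes N}-sG$ are positive, and (8) gives

$$
(f^{\otimes N}-sG)(X)\le1-\tfrac\gamma2\varrho^2-\tfrac s2G(X')\qquad(X\in\mathsf A).
$$

This function equals $1$ on $Z$ and is smaller everywhere else on $\mathsf A$.

**Step 3: the scale matrices.** Choose affine coordinates $x$ on $\mathsf A$ in which $M_*^{\otimes N}$ is a multiple of $1+|x|^2/\nu$. Each term of $f^{\otimes N}-sG$ is then a positive multiple of $q^{-a}$, where $q$ is a quadratic polynomial with

$$
1+|x|^2/\nu\le q(x)\le K^N(1+|x|^2/\nu).
$$

If $d>7^N-1$, add the missing coordinates $y$ and replace each $q$ by $q+|y|^2/\nu$. The inequalities persist, and the set of global maximizers becomes $Z\times\{0\}$.

Write $q=q_{\min}\big(1+(x-\mu)^\top\Sigma^{-1}(x-\mu)/\nu\big)$ on $\mathbb R^d$. Both $q_{\min}$ and the eigenvalues of $q_{\min}\Sigma^{-1}$ lie in $[1,K^N]$. Hence $\|\Sigma-I\|_{\rm op}\le K^N-1$.

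Since $\delta'<0.95$, the quantity $\log K$ is at most an absolute multiple of $\delta=2/\sqrt{\nu+d}$. Moreover, $N\delta\le2N7^{-N/2}<1$. It follows that $K^N-1\le C_0N/\sqrt{\nu+d}$ with an absolute constant $C_0$. Normalizing the integral to one gives a density of the form (1), and Theorem 1 follows. ∎

### 3.6 The exactly homoscedastic case

We now prove Theorem 3. After a linear change of variables, $\overline\varphi=\sum_jc_jq_j^{-a}$, where $q_j=s_j+(x-\mu_j)\cdot(x-\mu_j)$ and $c_j,s_j>0$. The critical-point equation is

$$
Ax=\sum_j\alpha_j\mu_j,\qquad\alpha_j=c_jq_j^{-a-1},\quad A=\sum_j\alpha_j.
$$

Consequently, every complex affine function $\ell$ satisfies

$$
A\,\ell(x)=\sum_j\alpha_j\,\ell(\mu_j). \tag{9}
$$

Since $a$ is rational, the critical set is semialgebraic. If it is infinite, it contains a nonconstant analytic arc with algebraic coordinate functions. These coordinates and the $\alpha_j$ generate the field of meromorphic functions of a compact connected Riemann surface, on which (9) still holds. The poles and zeros of $\alpha_j$ are, respectively, the zeros and poles of $q_j$.

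Extend the dot product bilinearly to $\mathbb C^d$, and fix a point $p$ of the surface.

**Case A: $x$ is finite at $p$.** Write $x(p)=u+\mathrm iv$. If $v=0$, no $q_j$ vanishes at $p$, so $A$ is regular there. Otherwise take $\ell(x)=v\cdot(x-u)$. If $q_j(p)=0$, its imaginary part gives $\ell(\mu_j)=0$. Thus the right-hand side of (9) is regular at $p$. Since $\ell(x(p))=\mathrm i|v|^2\ne0$, so is $A$.

**Case B: $x$ has a pole at $p$.** Let $v\in\mathbb C^d\setminus\{0\}$ be its leading Laurent coefficient. If $q_i$ and $q_j$ are both regular at $p$, their difference shows that $v\cdot(\mu_i-\mu_j)=0$. The centers are real, so also $\bar v\cdot(\mu_i-\mu_j)=0$.

We can therefore choose $\ell(x)=\bar v\cdot x+\text{const}$ vanishing at all such centers. For the other indices, $\alpha_j(p)=0$. The right-hand side of (9) thus vanishes at $p$, whereas $\ell(x)$ has a pole. Hence $A(p)=0$.

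In both cases $A$ is regular, so it is constant. Case B occurs because $x$ is nonconstant, and therefore $A\equiv0$. This contradicts $A>0$ on the real arc. ∎

## 4 Conclusion

The unconditional finiteness found by Okuno and Kabata (2026) survives if homoscedasticity is dropped, by the results in Section 2.1. It also survives if the Gaussian is replaced by a Student density with rational $\nu$, by Theorem 3. When both assumptions are relaxed, however slightly, mixtures with sufficiently many components can have any nonempty compact real algebraic set as their set of global modes, up to isomorphism and in a suitable dimension.

**Open problems.** The separation argument gives no bound on the number of components, and it does not exclude further modes at lower heights. It would be interesting to know whether three Student components with a common $\nu$ always have finitely many modes. Theorem 1 also gives modal sets of dimension $\lfloor\log_7(d+1)\rfloor$ when $d\ge 6$ and $\nu+d$ is even. We do not know the largest possible dimension.

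## Appendix A. Embedding a compact algebraic set in a torus

Let $Z\subset\mathbb R^n$ be compact and algebraic. By the theorem of Schmüdgen (1991), a polynomial that is strictly positive on $Z$ agrees on $Z$ with a sum of squares of polynomials. Thus $c-|x|^2=\sum_js_j(x)^2$ on $Z$ for a large constant $c$. The map $x\mapsto(x,s(x))$ is an isomorphism onto an algebraic subset $Z'$ of a sphere in some $\mathbb R^m$.

Homogenize the equations of $Z'$, including that of the sphere. This gives an algebraic set $Z_{\mathbb C}\subset\mathbb{CP}^m$ whose real points are exactly $Z'$. Choose real homogeneous coordinates $x_0,\dots,x_m$, none of which vanishes on $Z'$. Put $N=\binom{m+1}2$ and

$$
W=\big\{([u_{ij}:v_{ij}])_{i<j}\in(\mathbb{CP}^1)^N:\ \text{some }x\in Z_{\mathbb C}\text{ satisfies }v_{ij}x_i=u_{ij}x_j\text{ for all }i<j\big\}.
$$

By elimination theory, $W$ is algebraic, and it is defined over $\mathbb R$. If a point of $W$ is real and $x_i\ne0$, the equations force every $x_j/x_i$ to be real. The real points of $W$ are therefore exactly the image of $Z'$ under $x\mapsto([x_i:x_j])_{i<j}$, and this map is an isomorphism onto its image. Identifying $\mathbb{RP}^1$ with $S^1$ gives the required subset of $\mathbb T^N$. ∎
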